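# Energy Minimization via Graph Cuts: Counting the Auxiliary Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

Freedman and Drineas showed that a binary energy whose nonlinear coefficients are all non-positive can be minimized by a graph cut, using one auxiliary node for each term of degree at least three. We determine how far this count can be reduced by any graph that represents the energy exactly. For every fixed $k\ge3$, the worst case over such energies of degree at most $k$ in $n$ variables is asymptotically equal to a Turán-type number of order $n^{\lceil k/2\rceil}$. It is $(1/4+o(1))n^2$ for $k=3$ and $(1/2+o(1))n^2$ for $k=4$. For $k=5$, it is $(1/24+o(1))n^3$ if and only if Turán's density conjecture for the complete 3-graph on five vertices holds. For every homogeneous $k$-partite energy in this class, we also determine the least numbers of auxiliary nodes and of edges up to factors polynomial in $k$. Finally, computing the least number of auxiliary nodes is NP-hard already in degree three.

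**Keywords:** energy minimization, graph cuts, lower bounds, Turán numbers.

## 1 Introduction

Graph cuts minimize quadratic binary energies whose pairwise coefficients are non-positive. Higher-order energies are brought into this form by adding auxiliary variables, each of which becomes a node of the graph. Kolmogorov and Zabih [12] did this for all regular (that is, submodular) energies in $\mathcal F^3$, the class with triplewise interactions. Freedman and Drineas [8] gave a sufficient condition for the class $\mathcal F^k$ with $k$-wise interactions. Their inequalities (6) say that

$$E(x)=L(x)-\sum_{\alpha\in H}w_\alpha\mathbf x_\alpha,\qquad w_\alpha>0. \tag{1}$$

Here $L$ is affine, $\mathbf x_\alpha=\prod_{i\in\alpha}x_i$, and $H$ is a family of subsets of $[n]=\{1,\dots,n\}$ with sizes between $2$ and $k$. We call such an energy *negative*, and the members of $H$ its *terms*. Their graph comes from the identity

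$$-\mathbf x_\alpha=\min_{y\in\{0,1\}}y\Big(|\alpha|-1-\sum_{i\in\alpha}x_i\Big). \tag{2}$$

It spends one node on each term of size at least three, and so up to $\Theta(n^k)$ nodes in all.

How much smaller can the graph be? Terms can share nodes. Boros and Gruber [4] split off common parts of terms, and Anthony, Boros, Crama and Gruber [1] use *pairwise covers*, which give $O(n^{\lceil k/2\rceil})$ auxiliary variables. The best published lower bound that we know for fixed degree is the dimension count of [1], which gives $\Omega(n^{k/2})$. This leaves the exponent undetermined for odd $k$, including the cubic case, and the constant undetermined for even $k$. It also says nothing about a given energy. Our contributions are the following.

1. **The worst case.**

   (a) For fixed $k\ge3$, we identify the worst-case number of auxiliary nodes for negative energies of degree at most $k$, up to a factor $1+o(1)$ (Theorem 7). For odd $k$ it is the Turán number: the least number of $\frac{k+1}2$-subsets of $[n]$ such that every $k$-subset contains one of them.

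   (b) The worst case over all regular cubic energies is $\Theta(n^2)$ (Corollary 8). For this larger class, our bounds on the constant differ by a factor of two.

2. **Individual negative energies.**

   (a) If the terms have size $k\ge3$ and pairwise share fewer than $k/2$ variables, then not one node of construction (2) can be saved (Theorem 9).

   (b) If every term takes one variable from each of $k$ fixed blocks, then pairwise covers are optimal for auxiliary nodes, and (2) is optimal for edges, up to factors polynomial in $k$ (Theorem 11). This gives an explicit exponential gap between graph cuts and unrestricted quadratic reductions (Corollary 12).

   (c) Computing the least number of auxiliary nodes is NP-hard for cubic energies (Theorem 13).

All bounds concern graphs that reproduce every value of the energy. The graphs may have arbitrary real weights, subject to submodularity, and arbitrary edges among auxiliary nodes. We make no claim about approximate representations, or about reductions that preserve only the minimizers.

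The proofs start from the monotone dependence of optimal auxiliary variables on $x$. This is due to Topkis [16], and Ramalingam *et al.* [14] used it to bound the number of auxiliary nodes from above. We obtain lower bounds from the places where the submodular inequality for $E$ is tight.

Section 2 treats the worst case, and Section 3 treats individual energies.

## 2 Graph Size in the Worst Case

Section 2.1 describes a structure common to all graphs for a negative energy, and Section 2.2 gives the upper bound. In Sections 2.3–2.5 we show that when the terms are locally sparse, every graph contains most of a pairwise cover. Section 2.6 deduces the main theorem.

### 2.1 A Rigidity Theorem

A *graph for $E$* consists of a node set $V=[n]\sqcup Y$ and a polynomial

$$\tilde E(z)=b_0+\sum_{v\in V}b_vz_v-\sum_{\{u,v\}\subseteq V}c_{uv}z_uz_v,\qquad c_{uv}\ge0,$$

such that $E(x)=\min_{y\in\{0,1\}^Y}\tilde E(x,y)$ for all $x\in\{0,1\}^n$. Up to an additive constant, these polynomials are exactly the cut functions of networks with a source and a sink [8, 12]. The nodes in $Y$ are *auxiliary*, and the pairs with $c_{uv}>0$ are *edges*. We do not count the source, the sink or their arcs. Let $\mu(E)$ be the least possible $|Y|$.

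We identify binary vectors with sets, and write $\beta+i$ and $\beta-i$ for adding and removing an element. Fix a negative energy and a graph for it. A set $P\subseteq V$ is *optimal for* $\beta\subseteq[n]$ if $P\cap[n]=\beta$ and $\tilde E(P)=E(\beta)$. A term *crosses* a pair of sets $\beta,\gamma$ if it is contained in $\beta\cup\gamma$ but in neither $\beta$ nor $\gamma$.

**Lemma 1** *Suppose that no term crosses $\beta,\gamma$. Let $P$ be optimal for $\beta$ and $Q$ for $\gamma$. Then $P\cup Q$ is optimal for $\beta\cup\gamma$, $P\cap Q$ is optimal for $\beta\cap\gamma$, and no edge joins $P\setminus Q$ to $Q\setminus P$.*

**Proof:** We have

$$E(\beta)+E(\gamma)=\tilde E(P)+\tilde E(Q)=\tilde E(P\cup Q)+\tilde E(P\cap Q)+\sum_{u\in P\setminus Q,\ v\in Q\setminus P}c_{uv}.$$

The three summands on the right are at least $E(\beta\cup\gamma)$, $E(\beta\cap\gamma)$ and $0$. Since no term crosses, the left side equals $E(\beta\cup\gamma)+E(\beta\cap\gamma)$. So all three bounds are tight. □

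No term crosses a nested pair. Hence each $\beta$ has a largest optimal set $W(\beta)$, and $W(\beta)\subseteq W(\gamma)$ whenever $\beta\subseteq\gamma$. Say that $\beta$ *activates* $v$ if $v\in W(\beta)$. A *trigger* of $v$ is a minimal set that activates $v$. An original node $i$ has the single trigger $\{i\}$.

If no term crosses $\beta,\gamma$, then Lemma 1 gives $W(\beta)\cap W(\gamma)=W(\beta\cap\gamma)$. Thus two rules hold for every such pair.

* **Node rule.** If $\beta$ and $\gamma$ both activate $v$, then so does $\beta\cap\gamma$.
* **Edge rule.** If $\beta$ activates $u$, $\gamma$ activates $v$, and $uv$ is an edge, then $\beta\cap\gamma$ activates $u$ or $v$.

In particular, any two distinct triggers of a node are crossed by a term.

**Theorem 2** *Let $\alpha$ be a term that contains no other term. Let $\mathcal D$ be a family of subsets of $\alpha$, closed under taking subsets, such that every $v\in W(\alpha)$ has exactly one trigger $\tau_v$ in $\mathcal D$. Then $\alpha=\tau_v$ for some $v\in W(\alpha)$, or $\alpha=\tau_u\cup\tau_v$ for some edge $uv$ inside $W(\alpha)$.*

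**Proof:** For $\beta\subseteq\alpha$, put

$$P_\beta=\{v\in W(\alpha):\tau_v\subseteq\beta\}=\bigcup_{\gamma\in\mathcal D,\ \gamma\subseteq\beta}W(\gamma).$$

The set $P_\alpha=W(\alpha)$ is optimal for $\alpha$. Now let $\beta\ne\alpha$. The hypothesis, applied to the original nodes, puts all singletons of $\alpha$ in $\mathcal D$. So the sets $\gamma$ above have union $\beta$. Since $\beta$ contains no term, repeated use of Lemma 1 shows that $P_\beta$ is optimal for $\beta$.

Consequently, for all $x$ supported in $\alpha$,

$$E(x)=b_0+\sum_{v\in W(\alpha)}b_v\mathbf x_{\tau_v}-\sum_{\{u,v\}\subseteq W(\alpha)}c_{uv}\mathbf x_{\tau_u\cup\tau_v}.$$

Multilinear expansions are unique, and $\mathbf x_\alpha$ has a nonzero coefficient on the left. It must therefore occur on the right. □

**Corollary 3** *If a term $\alpha$ contains no other term, then at least one of the following holds.*

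*(a) $\alpha$ is the union of two, possibly equal, triggers of one auxiliary node.*

*(b) There is an edge $uv$ such that $u$ and $v$ each have exactly one trigger inside $\alpha$, and these two triggers have union $\alpha$.*

**Proof:** Two distinct triggers of a node inside $\alpha$ are crossed by a term, which can only be $\alpha$. So if (a) fails, each node of $W(\alpha)$ has exactly one trigger inside $\alpha$, and that trigger is not $\alpha$. Apply Theorem 2 with $\mathcal D$ the family of all subsets of $\alpha$. □

### 2.2 Graphs from Pairwise Covers

A *pairwise cover* of $H$ is a family $\mathcal C$ of sets of size at least two such that every term $\alpha$ is a union $\alpha'\cup\alpha''$ of two, possibly equal, sets, each a singleton or a member of $\mathcal C$. Let $\kappa(H)$ be the least size of a pairwise cover. The following is the idea of [1], in a form that keeps the pairwise coefficients non-positive.

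**Lemma 4** *Every negative energy satisfies $\mu(E)\le\kappa(H)$.*

**Proof:** Take a variable $y_\beta$ for each $\beta\in\mathcal C$, and let $y_{\{i\}}$ mean $x_i$. For $\Lambda>\sum_\alpha w_\alpha$, put

$$\tilde E=L+\Lambda\sum_{\beta\in\mathcal C}\sum_{i\in\beta}y_\beta(1-x_i)-\sum_{\alpha\in H}w_\alpha y_{\alpha'}y_{\alpha''}.$$

The penalty forces $y_\beta\le\mathbf x_\beta$ at a minimum. Subject to this, the choice $y_\beta=\mathbf x_\beta$ is optimal, and it gives $E(x)$. □

From now on, $k\ge3$, $r=\lceil k/2\rceil$ and $d=\lfloor k/2\rfloor$. A family $\mathcal A$ of $r$-sets *serves* a $k$-set $\alpha$ if

* $k$ is odd and $\alpha$ contains a member of $\mathcal A$, or
* $k$ is even and $\alpha$ is the union of two members of $\mathcal A$.

For $n\ge k$, let $T_k(n)$ be the least size of a family that serves all $k$-subsets of $[n]$. For odd $k$ this is the Turán number $T(n,k,r)$. For even $k$ it is a variant of the 2-base problem of Füredi and Katona [9].

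Let $M_k(n)$ be the maximum of $\mu(E)$ over negative energies of degree at most $k$ in $n$ variables. Take an optimal serving family and add all sets of sizes $2,\dots,r-1$. This covers every term of size $k$ or of size at most $2r-2$. The only remaining size is $k-1$, for even $k$. To cover such a term, add a point, split the resulting $k$-set into two members, and delete the point again. Thus, for fixed $k$,

$$M_k(n)\le T_k(n)+O(n^{r-1}). \tag{3}$$

A graph can be much smaller than any cover. For example, with $s=\sum_ix_i$,

$$-\sum_{|\alpha|=3}\mathbf x_\alpha=-\binom s3=\sum_{j=2}^{n-1}(j-1)\min_{y_j}y_j(j-s).$$

This uses $n-2$ auxiliary nodes, although $\kappa(H)$ is of order $n^2$. We therefore look for hard energies among those with few terms on any small set of variables.

### 2.3 Sparse Energies

Call a negative energy *sparse* if all its terms have size $k$ and, for $1\le j\le21$, any $j$ distinct terms together contain at least $r+dj$ variables.

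**Theorem 5** *There is a constant $C_k$ with the following property. If a sparse energy has a graph with $m$ auxiliary nodes, then some family of at most $m$ sets of size $r$ serves all but at most $C_km$ of its terms.*

The proof occupies this section and the next two. It begins with a bound on the number of triggers.

**Lemma 6** *In a graph for a sparse energy, each node has at most $k!\,6^k$ triggers of size at most $k$.*

**Proof:** Suppose not. By the sunflower lemma [6], any family of more than $k!\,6^k$ sets of size at most $k$ contains seven sets whose pairwise intersections all equal one set $\gamma$. Let $\beta_1,\dots,\beta_7$ be seven such triggers.

Each pair $\beta_a,\beta_b$ is crossed by a term. This term meets $\beta_a\setminus\gamma$ and $\beta_b\setminus\gamma$, and no other $\beta_c\setminus\gamma$. We obtain 21 distinct terms on at most $7k$ variables. But $7k<r+21d$, because $r\le2d$. □

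For an auxiliary node $v$, let $\sigma(v)$ be the union of its triggers of size at most $k$. By Lemma 6, $|\sigma(v)|$ is bounded in terms of $k$. Call a term $\alpha$ *exceptional* if $|\alpha\cap\sigma(v)|>r$ for some auxiliary $v$. By sparsity, two terms share at most $r$ variables, so each $(r+1)$-subset of $\sigma(v)$ lies in at most one term. Hence at most $C_km$ terms are exceptional, for a suitable $C_k$.

Call an auxiliary node *simple* if it has exactly one trigger of size $r$. Let $\mathcal A$ consist of these triggers, so that $|\mathcal A|\le m$. We will show that $\mathcal A$ serves every term that is not exceptional.

Fix such a term $\alpha$. Since $k>r$, it lies in no $\sigma(v)$, so case (a) of Corollary 3 fails. We obtain an edge $uv$, a trigger $\beta$ of $u$ and a trigger $\gamma$ of $v$, with $\beta\cup\gamma=\alpha$. These are the only triggers of $u$ and $v$ inside $\alpha$.

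Both triggers have size at most $r$, and hence at least $d$. We may assume $|\gamma|=r$, so that $v$ is auxiliary. If $k$ is even, then $|\beta|=r$ as well. We claim:

$$\text{if }\gamma'\ne\gamma\text{ is a trigger of }v\text{ of size }r,\text{ then }\beta\cup\gamma'\text{ contains a term.} \tag{4}$$

Otherwise, by the edge rule, $\beta\cap\gamma'$ activates $u$ or $v$. It cannot activate $v$, because the only trigger of $v$ inside $\alpha$ is $\gamma$, and $\gamma\not\subseteq\beta$. If it activates $u$, then $\beta\subseteq\gamma'$ by minimality. This gives $\alpha\subseteq\sigma(v)$, which is excluded. So (4) holds. When $|\beta|=r$, it also holds with $(u,\beta)$ and $(v,\gamma)$ exchanged.

### 2.4 The $\mathcal F^3$ Case

**Proof of Theorem 5 for $k=3$:** By sparsity, a set of $q$ variables, $2\le q\le7$, contains at most $q-2$ terms.

This bound is attained by the union $\eta$ of any two distinct two-element triggers $\tau,\tau'$ of a node. If $|\eta|=3$, this holds because a term crosses $\tau,\tau'$. If $|\eta|=4$, take $i\in\tau$. The sets $\tau$ and $\eta-i$ activate the node, and their intersection does not. So a term crosses them, and this term contains $i$. The same holds for $i\in\tau'$. The terms inside $\eta$ therefore cover $\eta$, and there must be two of them.

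Suppose now that $\mathcal A$ does not serve $\alpha$. Then $v$ has a second two-element trigger $\gamma'$. Write $\gamma=\{i,j\}$, $\alpha=\{i,j,l\}$ and $\eta=\gamma\cup\gamma'$. We have $l\in\beta$. Also $l\notin\eta$, since $\alpha\not\subseteq\sigma(v)$.

If $\beta=\{l\}$, then $\gamma'+l$ is a term by (4). Together with $\alpha$ and the terms inside $\eta$, this gives $|\eta|$ terms on the $|\eta|+1$ variables of $\eta+l$, which contradicts sparsity.

So we may assume $\beta=\{j,l\}$. Then $u$ is auxiliary and has a second two-element trigger $\beta'$. Put $\zeta=\beta\cup\beta'$. We have $i\notin\zeta$, since $\alpha\not\subseteq\sigma(u)$. If $|\eta\cap\zeta|\ge2$, then $\alpha$ and the terms inside $\eta$ or $\zeta$ number at least

$$1+(|\eta|-2)+(|\zeta|-2)-(|\eta\cap\zeta|-2)=|\eta\cup\zeta|-1,$$

which again contradicts sparsity. Hence $\eta\cap\zeta=\{j\}$. The same terms now number $|\eta\cup\zeta|-2$, so there are no others inside $\eta\cup\zeta$.

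If $j\in\gamma'$, then $\beta\cup\gamma'=\{j,l,h\}$ with $h\in\eta\setminus\{i,j\}$. This is not one of the terms just listed, contrary to (4). So $j\notin\gamma'$, and by symmetry $j\notin\beta'$.

Thus $\beta'$ and $\gamma'$ are disjoint. Their union omits $j$ and meets each of $\eta$ and $\zeta$ in only two points, so it contains no term. By the edge rule, the empty set activates $u$ or $v$. This is impossible, since both have nonempty triggers. □

### 2.5 The General $\mathcal F^k$ Case

**Proof of Theorem 5 for $k\ge4$:** Here $d\ge2$ and $r<2d$. Suppose that $v$ has a second trigger $\gamma'$ of size $r$. Some term $\alpha_1$ lies inside $\gamma\cup\gamma'$, and by (4) some term $\alpha_2$ lies inside $\beta\cup\gamma'$. The terms $\alpha,\alpha_1,\alpha_2$ are distinct:

* $\alpha_1\ne\alpha$, because $\alpha\not\subseteq\sigma(v)$.
* If $\alpha_2=\alpha_1$, then $\alpha_1\setminus\gamma'\subseteq\beta\cap\gamma$. The left side has at least $d\ge2$ elements, and the right side has at most $2r-k\le1$.
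* If $\alpha_2=\alpha$, then $\gamma'$ contains $\gamma\setminus\beta$, which has at least $d$ elements. Then $|\gamma\cup\gamma'|\le2r-d<k$, which leaves no room for $\alpha_1$.

All three terms lie in $\alpha\cup\gamma'$. This set has at most $2r+d<r+3d$ elements, contrary to sparsity.

So $v$ is simple and $\gamma\in\mathcal A$. For even $k$, the same argument gives $\beta\in\mathcal A$. In both cases $\mathcal A$ serves $\alpha$. □

### 2.6 Turán Numbers

It remains to find a sparse family of terms that is almost as hard to serve as the family of all $k$-sets. We use three standard devices: averaging [10], supersaturation [7], and random choice followed by deletion [5].

A family that serves all $k$-subsets of $[n]$ restricts to such a family on every $q$-subset. By averaging, $T_k(n)/\binom nr$ is nondecreasing in $n$. Let $\theta_k\in(0,1]$ be its limit.

**Theorem 7** *For every fixed $k\ge3$, as $n\to\infty$,*

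$$\boxed{M_k(n)=(1+o(1))\,T_k(n)=(\theta_k+o(1))\binom n{\lceil k/2\rceil}.}$$

*The lower bound is attained by a family of terms of size exactly $k$, with any positive weights.*

**Proof:** The upper bound is (3). For the lower bound, fix $0<\epsilon<\theta_k$, and choose $q\ge k$ with $T_k(q)>(\theta_k-\epsilon/2)\binom qr$. Call a family of $r$-subsets of $[n]$ *small* if it has at most $(\theta_k-\epsilon)\binom nr$ members.

Let $\mathcal A$ be small. By Markov's inequality, the fraction of $q$-sets that contain at least $T_k(q)$ members of $\mathcal A$ is at most

$$\frac{\theta_k-\epsilon}{\theta_k-\epsilon/2}\le1-\frac\epsilon2 .$$

Every other $q$-set contains an unserved $k$-set. By double counting, $\mathcal A$ fails to serve at least $\delta\binom nk$ of the $k$-sets, where $\delta=\epsilon/\big(2\binom qk\big)$.

Select each $k$-set independently with probability $p=n^{-d}\ln n$. Put $\lambda=\delta p\binom nk=\Theta(n^r\ln n)$. By the Chernoff bound, a given small family leaves fewer than $\lambda/2$ selected sets unserved with probability at most $e^{-\lambda/8}$. There are at most $2^{\binom nr}$ families. So, with probability tending to one, every small family leaves at least $\lambda/2$ selected sets unserved.

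Call a collection of $j\le21$ selected sets *bad* if its union has fewer than $r+dj$ elements. The expected number of bad collections is

$$O\Big(\sum_{j\le21}n^{r+dj-1}p^j\Big)=O(n^{r-1}\ln^{21}n).$$

With probability tending to one, there are at most $n^r$ of them.

Fix a selection with both properties, and delete one set from each bad collection. Let $H$ be what remains. Every negative energy with term set $H$ is sparse, and every small family leaves at least $\lambda/2-n^r$ of its terms unserved.

Suppose that such an energy had a graph with at most $(\theta_k-\epsilon)\binom nr$ auxiliary nodes. Theorem 5 would give a small family that leaves at most $C_k\binom nr$ terms unserved. For large $n$ this is less than $\lambda/2-n^r$, a contradiction. □

The first three cases are as follows.

* **$k=3$.** A family of pairs serves all triples exactly when the missing pairs form no triangle. Mantel's theorem gives $T_3(n)=\lfloor(n-1)^2/4\rfloor$, so $M_3(n)\sim n^2/4$.
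* **$k=4$.** Three missing pairs with a common point span an unserved 4-set. Hence $T_4(n)\ge\binom n2-n$, and $M_4(n)\sim n^2/2$.
* **$k=5$.** Here $1-\theta_5$ is the Turán density of the complete 3-graph on five vertices, which Turán conjectured to be $3/4$ (see [11]). That conjecture is therefore equivalent to $M_5(n)\sim n^3/24$.

**Corollary 8** *The maximum of $\mu(E)$ over all regular energies of degree at most three in $n$ variables lies between $(1/4-o(1))n^2$ and $(n-1)^2/2$.*

**Proof:** Negative energies are regular, which gives the lower bound.

For the upper bound we use the decomposition of Billionnet and Minoux [2]. Let $\bar x_i=1-x_i$. Rewrite each positive cubic monomial $a\mathbf x_\alpha$ as $-a\bar{\mathbf x}_\alpha$ plus a quadratic, and collect everything of degree at most two into a remainder.

Fix $i,j$, and set $x_l=1$ exactly when $x_ix_jx_l$ had a positive coefficient. At this point the cubic summands contribute nothing to the second difference in $x_i,x_j$. By regularity, the coefficient of $x_ix_j$ in the remainder is non-positive.

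So $E(x)=E_1(x)+E_2(\bar x)$ with $E_1$ and $E_2$ negative. Each has a graph with at most $T_3(n)$ auxiliary nodes, by Lemma 4. Complementing all variables of a graph preserves its pairwise coefficients, so $\mu(E)\le2T_3(n)$. □

We do not know the leading constant for this larger class.

## 3 Graph Size for Individual Energies

The tools of Section 2.1 also give bounds for explicit energies. In Sections 3.1 and 3.2 we compare construction (2) with the best possible graph. Section 3.3 measures the cost of requiring non-positive pairwise coefficients, and Section 3.4 shows that $\mu(E)$ is hard to compute.

### 3.1 When one node per term is optimal

**Theorem 9** *Let $E$ be a negative energy in which no term is contained in a union of two sets, each of which is another term or a singleton. Then $\mu(E)=|H|$.*

**Proof:** The upper bound comes from (2). Fix a term $\alpha$. By hypothesis, it contains no other term. Let $\mathcal D$ consist of the subsets of $\alpha$ that have at most one element or lie in another term.

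The union of two members of $\mathcal D$ is a proper subset of $\alpha$. So each node has at most one trigger in $\mathcal D$, and the conclusion of Theorem 2 cannot hold. Therefore some $v_\alpha\in W(\alpha)$ has no trigger in $\mathcal D$. This node is auxiliary.

Suppose that another term $\alpha'$ activates $v_\alpha$. By hypothesis no term crosses $\alpha,\alpha'$, so $\alpha\cap\alpha'\in\mathcal D$ activates $v_\alpha$, a contradiction. Hence the nodes $v_\alpha$ are distinct. □

The hypothesis holds whenever the terms have size $k\ge3$ and pairwise share fewer than $k/2$ variables. For instance, a Steiner triple system on $n$ points needs exactly $n(n-1)/6$ auxiliary nodes, whatever its positive weights.

### 3.2 Partite energies

Call a negative energy *$k$-partite* if $[n]$ splits into blocks $X_1,\dots,X_k$ and every term has exactly one variable in each block. Call a set *thin* if it has at most one variable in each block, and *full* if it has exactly one.

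**Lemma 10** *In a graph for a $k$-partite energy, each node has at most $2k^2$ thin triggers. At most $k$ of them are not full.*

**Proof:** Fix a node $v$. A set that avoids $X_i$ contains no term. By the node rule, if any such set activates $v$, then there is a least one, which we call $\rho_i$. It is a trigger, and every trigger that misses a block is some $\rho_i$. This proves the second assertion. Next,

$$\text{if full triggers }\beta,\gamma\text{ differ in block }i,\text{ then }\rho_i\text{ exists and }\rho_i\subseteq\beta\cup\gamma. \tag{5}$$

Indeed, put $\eta=(\beta\cup\gamma)\setminus X_i$. Both $\eta\cup\beta$ and $\eta\cup\gamma$ activate $v$. A term crossing them would have two variables in $X_i$. So their intersection $\eta$ activates $v$.

We now show, by induction on $j$, that a family $\mathcal B$ of full triggers that varies in exactly $j$ blocks has at most $1+(2k-3)j$ members. This is clear for $j=0$.

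For $j\ge1$, choose a block $i$ in which $\mathcal B$ varies. Let $I$ be the set of varying blocks $l$ with $\rho_l=\rho_i$. Divide $\mathcal B$ into $t$ classes according to the values of its members in the blocks of $I$.

Choose one trigger $\beta$ from each class. The sets $\rho_i\setminus\beta$ are nonempty, since a full trigger cannot contain $\rho_i$. They are pairwise disjoint by (5). Hence $t\le|\rho_i|\le2k-2$, where the last bound also follows from (5).

Suppose that two classes both vary in a block $l$. Then $l\notin I$. The two classes take different constant values in some block $h\in I$. Applying (5) within each class shows that $\rho_l$ avoids $X_h$. So $\rho_h\subseteq\rho_l$, and minimality gives $\rho_l=\rho_h$. This puts $l$ in $I$, a contradiction.

Thus the classes vary in disjoint sets of blocks, at most $j-1$ blocks in total. By induction,

$$|\mathcal B|\le t+(2k-3)(j-1)\le1+(2k-3)j.$$

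The number of thin triggers is therefore at most $k+1+(2k-3)k\le2k^2$. □

**Theorem 11** *Let $E$ be a $k$-partite negative energy with term set $H$, and let $e(E)$ be the least number of edges in a graph for $E$. Then*

$$\frac{\kappa(H)}{2k^2}\le\mu(E)\le\kappa(H),\qquad\frac{|H|}{6k^2}\le e(E)\le k|H|.$$

**Proof:** The upper bounds come from Lemma 4 and (2). Take a graph with $m$ auxiliary nodes and $e$ edges. By Corollary 3, the thin triggers of size at least two form a pairwise cover. Lemma 10 gives $\kappa(H)\le2k^2m$.

For the edges, discard isolated auxiliary nodes, which only contribute a constant. Then $m\le2e$. By Corollary 3, every term is one of the following:

* a full trigger of an auxiliary node;
* the union of two distinct thin, non-full triggers of an auxiliary node;
* the union of thin, non-full triggers of the two ends of an edge.

Lemma 10 gives $|H|\le2k^2m+\binom k2m+k^2e\le6k^2e$. □

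### 3.3 Graph cuts vs. unrestricted quadratic reductions

Take $k\ge3$ blocks of $N\ge2$ variables each, and let

$$E_{k,N}=-\prod_{i=1}^ks_i,\qquad s_i=\sum_{j\in X_i}x_j.$$

**Corollary 12** *Every graph for $E_{k,N}$ has at least $N^{\lceil k/2\rceil}/(2k^2)$ auxiliary nodes and at least $N^k/(6k^2)$ edges. If pairwise coefficients of both signs are allowed, then $O(k^2\log^2N)$ auxiliary variables suffice.*

**Proof:** There are $N^k$ terms. In any pairwise cover, each term contains a member of size at least $r$, and such a member lies in at most $N^d$ terms. So $\kappa(H)\ge N^r$, and Theorem 11 gives the lower bounds.

For the upper bound we count in binary, as in [3]. Let $\ell=\lceil\log_2(N+1)\rceil$. Introduce $\ell$-bit numbers $S_i$ and $i\ell$-bit numbers $R_i$, with $R_1=S_1$.

For $i\ge2$, each bit $a$ of $R_{i-1}$ and each bit $b$ of $S_i$, introduce a bit $z$ with Rosenberg's penalty $ab-2az-2bz+3z$ [15]. This vanishes if $z=ab$ and is at least one otherwise. Let $Z_i$ be the linear form in these bits that equals $R_{i-1}S_i$ when they are all correct. Add the penalties $(S_i-s_i)^2$ and $(R_i-Z_i)^2$.

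The sum $\Pi$ of all penalties is a quadratic polynomial with non-negative integer values. For each $x$ it vanishes at exactly one assignment, and there $R_k=\prod_is_i$. Since $R_k<2^{k\ell}$ always, the minimum of $2^{k\ell}\Pi-R_k$ is $E_{k,N}(x)$. We have used $O(k^2\ell^2)$ bits. □

For $k=3$ the two node counts are $\Omega(n^2)$ and $O(\log^2n)$. For $N=2$, the energy $-\prod_{i\le k}(x_i+x_i')$ satisfies the condition of [8] and has a formula of linear size, yet every graph for it has exponential size.

### 3.4 Finding the smallest graph is NP-hard

For a simple graph $G$ on $[n]$, take one more variable $x_0$ and put

$$E_G=-x_0\sum_{ij\in G}x_ix_j.$$

Polynomials of this shape are known to encode vertex cover when the reduction must proceed by substituting variables for products (see [4]). We show that, when $G$ has no short cycles, no graph cut construction does better.

**Theorem 13** *If $G$ has no cycle of length three or four, then $\mu(E_G)$ equals the vertex cover number of $G$. Consequently, computing $\mu(E)$ is NP-hard for cubic negative energies with unit weights.*

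**Proof:** The sets $\{0,i\}$, with $i$ in a vertex cover, form a pairwise cover. This gives one inequality.

For the other, fix a graph for $E_G$. A *base* of a node $v$ is a minimal clique $\beta$ of $G$, possibly empty, such that $\beta+0$ activates $v$. Bases have at most two vertices.

Let $\beta,\gamma$ be distinct bases of $v$, and let $i\in\beta\setminus\gamma$. The sets $\beta+0$ and $((\beta\cup\gamma)-i)+0$ activate $v$, and their intersection does not. So a term crosses them, which means that $i$ has a neighbor in $\gamma\setminus\beta$.

Suppose that $|\beta|=2$. If $\beta$ meets $\gamma$, we get a triangle. If not, both vertices of $\beta$ have neighbors in $\gamma$, and we get a triangle or a 4-cycle. Hence a node with more than one base has exactly two, and they are adjacent single vertices.

For each auxiliary node that has a nonempty base, mark one vertex of one of its bases. We claim that the marked vertices cover $G$. Suppose instead that $i$ and $j$ are adjacent and unmarked, and put $\alpha=\{0,i,j\}$.

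Consider an auxiliary node in $W(\alpha)$ that $\{0\}$ does not activate. It has a nonempty base inside $\{i,j\}$, and its marked vertex $h$ lies outside $\{i,j\}$. So its bases are $\{h\}$ and exactly one of $\{i\},\{j\}$.

Thus every node of $W(\alpha)$, original or auxiliary, is activated either by $\{0\}$ or by exactly one of $\{0,i\}$ and $\{0,j\}$. Neither of these pairs contains a term, so each contains at most one trigger of any node. Every node of $W(\alpha)$ therefore has exactly one trigger in the family $\mathcal D$ of subsets of $\{0,i\}$ or of $\{0,j\}$.

By Theorem 2 and symmetry, there is an edge $uv$ with $\tau_v=\{0,i\}$ and $j\in\tau_u\subseteq\{0,j\}$. The set $\{0\}$ activates neither node. So $v$ has a second base $\{h\}$, where $h\ne j$ is adjacent to $i$. Since $G$ has no triangle, no term crosses $\{0,j\},\{0,h\}$. These sets activate $u$ and $v$ respectively, which contradicts the edge rule. The claim follows.

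Finally, subdividing every edge of a graph twice removes all cycles of length three or four, and raises the vertex cover number by exactly the original number of edges [13]. So vertex cover remains NP-hard on the graphs considered here. □

## References

[1] M. Anthony, E. Boros, Y. Crama, and A. Gruber. Quadratic reformulations of nonlinear binary optimization problems. *Mathematical Programming*, 162:115–144, 2017.

[2] A. Billionnet and M. Minoux. Maximizing a supermodular pseudoboolean function: A polynomial algorithm for supermodular cubic functions. *Discrete Applied Mathematics*, 12:1–11, 1985.

[3] E. Boros, Y. Crama, and E. Rodríguez-Heck. Compact quadratizations for pseudo-Boolean functions. *Journal of Combinatorial Optimization*, 39:687–707, 2020.

[4] E. Boros and A. Gruber. On quadratization of pseudo-Boolean functions. In *Proc. ISAIM*, 2012. arXiv:1404.6538.

[5] W. G. Brown, P. Erdős, and V. T. Sós. Some extremal problems on $r$-graphs. In *New Directions in the Theory of Graphs*, pages 53–63. Academic Press, 1973.

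[6] P. Erdős and R. Rado. Intersection theorems for systems of sets. *Journal of the London Mathematical Society*, 35:85–90, 1960.

[7] P. Erdős and M. Simonovits. Supersaturated graphs and hypergraphs. *Combinatorica*, 3:181–192, 1983.

[8] D. Freedman and P. Drineas. Energy minimization via graph cuts: Settling what is possible. In *Proc. CVPR*, volume 2, pages 939–946, 2005.

[9] Z. Füredi and G. O. H. Katona. 2-bases of quadruples. *Combinatorics, Probability and Computing*, 15:131–141, 2006.

[10] G. Katona, T. Nemetz, and M. Simonovits. On a problem of Turán in the theory of graphs. *Matematikai Lapok*, 15:228–238, 1964.

[11] P. Keevash. Hypergraph Turán problems. In *Surveys in Combinatorics 2011*. Cambridge University Press, 2011.

[12] V. Kolmogorov and R. Zabih. What energy functions can be minimized via graph cuts? *IEEE Trans. Pattern Anal. Machine Intell.*, 26(2):147–159, 2004.

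[13] S. Poljak. A note on stable sets and colorings of graphs. *Commentationes Mathematicae Universitatis Carolinae*, 15:307–309, 1974.

[14] S. Ramalingam, C. Russell, L. Ladický, and P. H. S. Torr. Efficient minimization of higher order submodular functions using monotonic Boolean functions. *Discrete Applied Mathematics*, 220:1–19, 2017. arXiv:1109.2304.

[15] I. G. Rosenberg. Reduction of bivalent maximization to the quadratic case. *Cahiers du Centre d'Études de Recherche Opérationnelle*, 17:71–74, 1975.

[16] D. M. Topkis. Minimizing a submodular function on a lattice. *Operations Research*, 26:305–321, 1978.
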